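# Provable learning of deep continuous Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching learns exponentials of bounded-degree polynomials efficiently, even though their partition functions are intractable. That guarantee requires every variable to be observed. We extend it to deep Boltzmann machines with continuous units, of which only the first layer is observed. The machine may have any fixed number of hidden layers, with arbitrary polynomial interactions inside each layer. Consecutive layers are coupled by weight matrices of full column rank. There is no assumption of sparsity, sign, randomness or high temperature. We prove three results. (1) With one hidden layer, evaluating the score matching loss is already NP-hard. (2) A different estimator, which fits linear differential equations satisfied by the visible density, recovers the widths and all parameters of all layers in polynomial time, at the parametric rate. (3) The parameters are identifiable up to the obvious symmetries, with a polynomial condition number.

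## 1 Introduction

An energy-based model with hidden variables describes data $x\in\mathbb R^n$ by a density
$$p(x)\propto\int \exp(F(x,z))\,dz .$$
The standard examples are Boltzmann machines (Ackley et al., 1985) and their deep versions (Salakhutdinov and Hinton, 2009). Maximum likelihood for such a model involves two intractable integrals: the partition function, and the posterior over $z$ at each data point. In practice both are approximated by Markov chains or variational methods, which carry no guarantee once the interactions are strong.

When nothing is hidden, score matching (Hyvärinen, 2005) avoids the partition function by minimizing the empirical average
$$\mathcal L_{\rm SM}=\hat{\mathbb E}\Big[\Delta\log p(x)+\tfrac12\|\nabla\log p(x)\|^2\Big].$$
Pabbaraju et al. (2023) proved that this is a real gain. They considered densities proportional to $\exp(-\sum_i x_i^{d+1}+g(x))$, where $g$ is any polynomial of degree at most $d$. For this family the likelihood is NP-hard to evaluate, whereas score matching solves a linear system and has polynomial asymptotic sample complexity.

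With hidden variables the score is $\mathbb E[\nabla_xF(x,z)\mid x]$, so score matching still faces the second integral. The provable algorithms we know for undirected models with many hidden units rely on sparsity, sign constraints, bounded interaction strength or Gaussianity. This leaves open whether a dense, strongly interacting model can be learned when neither sampling nor inference is tractable. We show that it can, for any fixed number of hidden layers.

Fix an odd integer $d\ge3$, a depth $L$ and a bound $B\ge2$. The layers are $z_0=x$ and $z_l\in\mathbb R^{n_l}$, where $n=n_0\ge n_1\ge\dots\ge n_L\ge0$. The energy is
$$F(z_0,\dots,z_L)=\sum_{l=0}^L f_l(z_l)+\sum_{l=1}^L\langle z_{l-1},W_lz_l\rangle. \tag{1}$$
The family $\mathcal B_{n,d,L,B}$ is defined by three conditions.

1. The *potentials* are $f_l(y)=-\sum_i y_i^{d+1}+g_l(y)$. Here $g_l$ is any polynomial of degree at most $d$ with no constant term and with coefficients in $[-B,B]$.
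2. The *weight matrices* $W_l\in\mathbb R^{n_{l-1}\times n_l}$ have entries in $[-B,B]$ and satisfy $\|W_lv\|\ge\|v\|/B$ for all $v$.
3. The hidden units are *centered*: for $l\ge1$, no monomial $y_i^d$ appears in $g_l$.

Centering is only a normalization. It can be achieved by translating the hidden units, at a polynomial cost in $B$. Layers may be empty, so $L$ is an upper bound on the depth.

Let $\theta$ collect the coefficients of all $g_l$ and $W_l$, and let $p_\theta$ be the law of $x$. Permuting the units of a hidden layer, or changing their signs, does not affect $p_\theta$. We write $\operatorname{dist}(\theta,\theta')$ for the Euclidean distance minimized over these symmetries, and set it to $\infty$ if the widths differ.

The case $L=0$ is the family of Pabbaraju et al. Our first result says that one hidden layer makes the score matching objective intractable.

**Theorem 1.1** (Informal, computational lower bound). *Let $d=3$, $L=1$ and $B=\operatorname{poly}(n)$. Given $\theta$ and an arbitrary sample, it is NP-hard to approximate the score, the loss $\mathcal L_{\rm SM}$, or its gradient.*

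The proof encodes an independent set instance in the posterior of the hidden layer. Our main result is that the whole machine can nevertheless be learned.

**Theorem 1.2** (Informal, efficient learning). *There are a constant $C=C(d,L)$ and a $\operatorname{poly}(n,B,N)$-time algorithm with the following guarantee. Given $N\ge(nB)^C$ samples from $p_\theta$, for any $\theta\in\mathcal B_{n,d,L,B}$, it outputs with probability at least $0.99$ the hidden widths and parameters $\hat\theta$ such that*
$$\operatorname{dist}(\hat\theta,\theta)^2+\operatorname{TV}(p_{\hat\theta},p_\theta)^2\le\frac{(nB)^C}{N}.$$

We call the estimator *operator matching*. Score matching fits the first-order equation $(\nabla-\nabla f)p=0$. Integrating out hidden units destroys this equation but leaves others of higher order. For example, take $p(x)\propto e^{f(x)}\int e^{wxz-z^4}dz$ on the line. The operator $Y=\partial-f'$ inserts a factor $wz$ under the integral, so integration by parts in $z$ gives
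$$\big(Y^3-\tfrac14w^4x\big)p=0,\qquad Y^3=\partial^3-3f'\partial^2+\cdots .$$
The coefficients of this operator satisfy linear equations in the moments of $p$, and the coefficient of $\partial^2$ reveals $f'$.

The general proof has three steps. First, we construct $n$ operators of bounded degree that annihilate $p$ and that, after a polynomial change of variables among operators, become ordinary partial derivatives. Second, we deduce that a moment matrix of bounded order has the annihilating operators as its kernel, with an inverse polynomial spectral gap. Third, a commutator identity gives a well-conditioned least squares problem for the visible potential. We then remove the visible layer algebraically and repeat.

Every step is Lipschitz in the moments, which yields a purely statistical consequence.

**Theorem 1.3** (Informal, identifiability). *For $\theta,\theta'\in\mathcal B_{n,d,L,B}$,*
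$$\min\{1,\operatorname{dist}(\theta,\theta')\}\le(nB)^{C}\,\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}.$$

### 1.1 Discussion and related work

**The assumptions:** For pairwise interactions the layered form (1) is automatic: group the units by graph distance from the visible set. The substantive assumptions are bounded depth and full column rank. If the widths are nonincreasing, the rank condition holds with high probability after an inverse polynomial Gaussian perturbation of the weights (Sankar et al., 2006). Proposition C.1 shows that $B^{\Omega(L)}$ samples can be necessary, so the bound must depend on the smallest singular values and its exponent must grow with $L$. Our exponent is large, and we make no claim of practicality.

**Score matching:** Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. Smedira et al. (2026) give finite-sample bounds for structure learning in polynomial exponential families. These works, like that of Pabbaraju et al., treat fully observed models. Versions with hidden variables either integrate them out in closed form (Swersky et al., 2011) or approximate the posterior (Vértes and Sahani, 2016; Bao et al., 2020). Our estimator never computes a posterior. It returns parameters and not a sampler; Risteski and Vuong (2026) show that learning to sample can be the harder task.

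**Undirected models with hidden variables:** Bresler et al. (2019) learn ferromagnetic restricted Boltzmann machines of bounded degree. They also show that, without the sign condition, the problem is as hard as sparse parity with noise. Other algorithms assume few hidden neighbors (Bresler and Buhai, 2020), bounded $\ell_1$ norms of the weights (Goel et al., 2020), correlation decay (Anandkumar and Valluvan, 2013), or a Gaussian model (Chandrasekaran et al., 2012). Arora et al. (2014) learn deep directed networks with random sparse weights.

These results concern different models and are not special cases of ours. In particular, we use the continuity of the units in an essential way. Quartic units, our case $d=3$, are the classical soft spins, and were used for learning by Bachtis et al. (2021). To our knowledge, Theorem 1.2 is the first polynomial-time guarantee for recovering a deep Boltzmann machine with dense, worst-case, polynomially large weights.

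**Differential operators and moments:** Several ingredients come from earlier work.

- Reading a hidden variable from derivatives of a marginal density is Tweedie's formula (Robbins, 1956; Efron, 2011).
- Batenkov (2009) and Bréhard et al. (2019) recover differential equations from moments by linear algebra. Here the moment order must be independent of the dimension and the conditioning must be polynomial.
- Our changes of variables are built from the elementary automorphisms of the Weyl algebra (Dixmier, 1968).
- Finding the inner factor of a composition from its leading coefficients is familiar from polynomial decomposition (Kozen and Landau, 1989).
- Liu and Moitra (2021) use differential operators to prove quantitative identifiability of Gaussian mixtures.

## 2 Preliminaries

**Notation:** We write $a\lesssim b$ if $a\le(nB)^Cb$, where $C$ depends only on $d$, $L$ and the exponents implicit in the hypotheses. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$. A degree is *bounded* if it is bounded in terms of $d$ and $L$. An error $\delta$ is *small* if $\delta\le(nB)^{-C}$ for a sufficiently large such $C$.

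The norm of a polynomial or differential operator is the Euclidean norm of its coefficients. Linear maps carry the operator norm. In bounded degree, all spaces have dimension $\lesssim1$ and $\|AA'\|\lesssim\|A\|\|A'\|$. We write $v^{\circ d}$ for the entrywise power and $W^+=(W^\top W)^{-1}W^\top$. Additive constants in energies are ignored.

**Machines:** The induction on depth needs a slightly larger class than $\mathcal B_{n,d,L,B}$. A *machine of depth $L$* is an energy (1) such that:

- $f_0$ is any polynomial of degree at most $d+1$;
- for $l\ge1$, $f_l(y)=-\sum_iy_i^{d+1}+g_l(y)$ with $\deg g_l\le d$;
- all coefficients are $\lesssim1$, and each $W_l$ has full column rank with $\|W_l^+\|\lesssim1$.

Its *visible function* is $u(x)=\int e^F\,dz_1\cdots dz_L$. This function is smooth and positive, but need not be integrable.

**Differential operators:** An *operator* is a finite sum $A=\sum a_{\alpha\beta}x^\alpha\partial^\beta$ with real coefficients. Its *order* is the largest $|\beta|$ that occurs, and its *weight* is the largest $|\alpha|+d|\beta|$. An operator of negative order is zero. If $A$ has order at most $t$, its *symbol* in order $t$ is $\sum_{|\beta|=t}a_{\alpha\beta}x^\alpha\xi^\beta$. Its adjoint is $A^*=\sum a_{\alpha\beta}(-\partial)^\beta x^\alpha$. The Leibniz rule gives three facts.

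- Order and weight are subadditive under products, and symbols multiply.
- If $A$ and $A'$ have weights $w$ and $w'$, then $[A,A']=AA'-A'A$ has weight at most $w+w'-d-1$.
- If $A$ has order at most $t$ and symbol $\sigma$, and $b$ is a polynomial, then $[A,b]$ has order at most $t-1$ and symbol $\langle\nabla b(x),\nabla_\xi\sigma\rangle$.

For a machine of depth $L$, let $\mathcal A$ be the space of operators of weight at most $D=d^{L+1}$. Let $\mathcal A^t\subseteq\mathcal A$ consist of those of order at most $t$, and put $\mathcal I=\{A\in\mathcal A:Au=0\}$.

**Definition 2.1** (Residual map). A *residual map* of a machine is a linear map $R:\mathcal A\to\mathbb R^m$, with $m\lesssim1$, such that $\|RA\|\asymp\min_{A'\in\mathcal I}\|A-A'\|$ for all $A\in\mathcal A$.

**Moments and perturbations:** The next lemma is proved in Appendix B.

**Lemma 2.2.** *Let $F=-\sum_iz_i^{d+1}+g$ and $F'=-\sum_iz_i^{d+1}+g'$ be energies in at most $(L+1)n$ variables, where $g,g'$ have degree at most $d$ and norm $\lesssim1$. Then every moment of bounded order of the law proportional to $e^F$ is $\lesssim1$ in absolute value. The laws proportional to $e^F$ and $e^{F'}$ are at total variation distance $\lesssim\|g-g'\|$.*

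**Lemma 2.3** (Wedin, 1972). *Suppose the nonzero singular values of $X$ are at least $\sigma$, and $\|\hat X-X\|\le\delta\le\sigma/4$. Discard the singular values of $\hat X$ below $\sigma/2$. The resulting matrix has the same rank as $X$. The orthogonal projections onto its kernel and range are within $O(\delta/\sigma)$ of those of $X$.*

## 3 Hardness of Implementing Score Matching Oracles

**Theorem 3.1.** *For some $B=\operatorname{poly}(n)$, each of the following is NP-hard, given $\theta\in\mathcal B_{n,3,1,B}$ and a single sample $x$: approximating $\nabla_x\log p_\theta(x)$, $\mathcal L_{\rm SM}(\theta)$ or $\nabla_\theta\mathcal L_{\rm SM}(\theta)$ to within $1$ in every coordinate.*

*Proof.* Take a graph on the vertices $2,\dots,n$ and an integer $1\le k<n$. Add a vertex $1$ adjacent to all the others, and let $E$ be the resulting edge set. For $\sigma\in\{0,1\}^n$ put
$$H(\sigma)=-(2k-1)\sigma_1-2\sum_{v\ge2}\sigma_v+2n\sum_{\{v,v'\}\in E}\sigma_v\sigma_{v'}.$$
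Removing an endpoint of an occupied edge decreases $H$, so every minimizer is an independent set. If the original graph has an independent set of size $k$, all minimizers have $\sigma_1=0$. Otherwise they all have $\sigma_1=1$.

Let $h(s)=(n+5)H((\mathbf 1+s)/2)$, and take
$$W_1=I,\qquad f_0(x)=-\sum_ix_i^4+\langle b,x\rangle,\qquad f_1(y)=-\sum_i(y_i^2-r^2)^2-h(y/r).$$
At $x=0$ the posterior of the hidden layer is proportional to $e^{f_1}$. Let $\mu$ and $\Sigma$ be its mean and covariance, which do not depend on $b$. By Lemma A.1, some $r=\operatorname{poly}(n)$ gives $|\mu_1|\ge2$, and the sign of $\mu_1$ decides the instance. For the sample $x=0$,
$$\nabla_x\log p_\theta(0)=\nabla_b\mathcal L_{\rm SM}=b+\mu,\qquad \mathcal L_{\rm SM}=\operatorname{Tr}\Sigma+\tfrac12\|b+\mu\|^2.$$
The losses at $b=e_1$ and $b=-e_1$ differ by $2\mu_1$. So each of the three approximations reveals the sign of $\mu_1$. ∎

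## 4 Differential Equations for the Visible Density

In this section we describe $\mathcal I$ explicitly and show that a matrix of visible moments is a residual map (Theorem 4.7). Fix a machine of depth $L$ with visible function $u$.

### 4.1 Hidden units as operators

Put $n_{L+1}=0$, so that $W_{L+1}$ has no columns. Let the columns of $K_l$ be an orthonormal basis of $\operatorname{range}(W_{l+1})^\perp\subseteq\mathbb R^{n_l}$, with $K_L=I$.

**Definition 4.1.** Starting from $Z_0=x$ and $P_0=\nabla$, define vectors of operators for $l=0,\dots,L$ by
$$
\begin{aligned}
Y_l&=P_l-\nabla f_l(Z_l),\\
Z_{l+1}&=W_{l+1}^+Y_l, & P_{l+1}&=-W_{l+1}^\top Z_l,\\
G_l&=K_l^\top Y_l, & Q_l&=K_l^\top Z_l .
\end{aligned}
$$
Let $G=(G_0,\dots,G_L)$ and $Q=(Q_0,\dots,Q_L)$. Each has $n$ entries.

Call a pair $(Z,P)$ of vectors of operators *canonical* if the entries of $Z$ commute, the entries of $P$ commute, and $[P_i,Z_j]=\mathbf 1[i=j]$.

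**Lemma 4.2.**

*(a) Each pair $(Z_l,P_l)$ is canonical, and so is $(Q,G)$.*

*(b) The entries of $Z_l$ have weight at most $d^l$. The entries of $Y_l$ have weight at most $d^{l+1}$ and order at most $d^l$. All operators in Definition 4.1 have norm $\lesssim1$.*

*(c) The entries of $Z_l$ and $P_l$ are noncommutative polynomials in $(Q,G)$, of degrees at most $d^{L-l}$ and $d^{L-l+1}$ respectively, with coefficients $\lesssim1$.*

*Proof.* Suppose $(Z_l,P_l)$ is canonical. Then $\nabla f_l(Z_l)$ is well defined, and $(Z_l,Y_l)$ is canonical because the Hessian of $f_l$ is symmetric. Write $W=W_{l+1}$ and $K=K_l$. The identities $W^+W=I$ and $K^\top K=I$ show that $(Z_{l+1},P_{l+1})$ and $(Q_l,G_l)$ are canonical. The identities $K^\top W=0$ and $W^+K=0$ show that these two pairs commute with each other. All later operators are built from the first pair, so (a) follows.

Part (b) follows by induction on $l$, since $\deg\nabla f_l\le d$.

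For (c), the identity $KK^\top+WW^+=I$ inverts the definition:
$$Z_l=K_lQ_l-(W_{l+1}^+)^\top P_{l+1},\qquad P_l=\nabla f_l(Z_l)+K_lG_l+W_{l+1}Z_{l+1}. \tag{2}$$
Now use downward induction from $Z_L=Q_L$. ∎

Suppose $L\ge1$. Let $u_1$ be the visible function of the *truncated machine* formed by layers $1,\dots,L$. Then $u=\mathcal Tu_1$, where
$$(\mathcal Tv)(x)=e^{f_0(x)}\int e^{\langle x,W_1z_1\rangle}v(z_1)\,dz_1 .$$
Since $(Z_1,P_1)$ is canonical, the substitution $z_1\mapsto Z_1$, $\nabla_{z_1}\mapsto P_1$ defines an algebra homomorphism $\iota$ from operators in $z_1$ to operators in $x$. It sends the vectors $Q$ and $G$ of the truncated machine to $(Q_1,\dots,Q_L)$ and $(G_1,\dots,G_L)$.

**Lemma 4.3.** *Every entry of $G$ annihilates $u$. If $L\ge1$, then $\iota(A)u=\mathcal T(Au_1)$ for every operator $A$ in $z_1$.*

*Proof.* For $L=0$ we have $u=e^{f_0}$ and $G=\nabla-\nabla f_0$.

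Let $L\ge1$. The energy of the truncated machine is at most a constant minus $\frac12\sum_{l\ge1}\sum_iz_{l,i}^{d+1}$. So every function $v=Au_1$, together with all its derivatives, decays faster than any exponential. Differentiation under the integral and integration by parts give
$$Y_0\mathcal Tv=\mathcal T(W_1z_1v),\qquad -W_1^\top x\,\mathcal Tv=\mathcal T(\nabla v).$$
Hence $Z_1\mathcal Tv=\mathcal T(z_1v)$, $P_1\mathcal Tv=\mathcal T(\nabla v)$ and $G_0\mathcal Tv=0$. The first two identities prove the formula for $\iota$, and the third gives $G_0u=0$. For $l\ge1$, the formula and induction on the depth give $G_lu=0$. ∎

Let $q=(q_0,\dots,q_L)$ be commuting variables matching the entries of $Q$.

**Lemma 4.4.** *For every operator $A$ there is a unique polynomial $\rho(A)\in\mathbb R[q]$ with $Au=\rho(A)(Q)\,u$. If $A\in\mathcal A$, then $\deg\rho(A)\le M:=d^{2L+1}$ and $\|\rho(A)\|\lesssim\|A\|$. Moreover, for $A\in\mathcal A$ and $|\alpha|\le M$,*
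$$\Pi_\alpha Au=\rho(A)_\alpha\,u,\qquad\text{where}\quad\Pi_\alpha=\sum_{|\gamma|\le M-|\alpha|}\frac{(-Q)^\gamma G^{\alpha+\gamma}}{\alpha!\,\gamma!} \tag{3}$$
*and $\rho(A)_\alpha$ is the coefficient of $q^\alpha$.*

*Proof.* The pair $(Q,G)$ is canonical and $Gu=0$. So on functions of the form $a(Q)u$, the entries of $Q$ multiply $a$ by the variables, and the entries of $G$ differentiate $a$. By Lemma 4.2(c), an operator of weight $w$ is a polynomial in $(Q,G)$ of degree at most $wd^L$. This gives existence and the two bounds.

For a polynomial $b$ of degree at most $k$, Taylor's formula says $\sum_{|\gamma|\le k}(-q)^\gamma\partial^\gamma b(q)/\gamma!=b(0)$. Taking $b=\partial^\alpha a/\alpha!$ shows that $\Pi_\alpha a(Q)u=a_\alpha u$ whenever $\deg a\le M$. This is (3). The same identity holds with any integer in place of $M$, and it gives uniqueness because $u\ne0$. ∎

### 4.2 A normal form

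We need a basis of $\mathcal A$ adapted both to $\mathcal I$ and to the order. We start with symbols.

The symbols of $Y_l$, $G_l$ and $Z_{l+1}$ in order $d^l$ do not depend on $x$. Call them $\psi_l$, $\eta_l$ and $\zeta_{l+1}$. By Definition 4.1 and the form of the hidden potentials,
$$\psi_0=\xi,\qquad\eta_l=K_l^\top\psi_l,\qquad\zeta_{l+1}=W_{l+1}^+\psi_l,\qquad\psi_{l+1}=(d+1)\,\zeta_{l+1}^{\circ d}. \tag{4}$$

From now on $\beta=(\beta_1,\dots,\beta_L)$ has $\beta_l\in\{0,\dots,d-1\}^{n_l}$, while $\gamma=(\gamma_0,\dots,\gamma_L)$ is an unrestricted multi-index. The product $\zeta^\beta\eta^\gamma$ is homogeneous of degree
$$o(\beta,\gamma)=\sum_{l\ge1}d^{l-1}|\beta_l|+\sum_{l\ge0}d^l|\gamma_l|.$$

**Lemma 4.5.** *The products $\zeta^\beta\eta^\gamma$ form a basis of $\mathbb R[\xi]$. The coordinates of a polynomial $h$ of bounded degree have norm $\asymp\|h\|$.*

*Proof.* The invertible linear substitution $\psi_l=K_l\eta_l+W_{l+1}\zeta_{l+1}$ rewrites a polynomial in $\psi_l$ as a polynomial in $(\eta_l,\zeta_{l+1})$. Dividing exponents by $d$ writes each monomial in $\zeta_{l+1}$ uniquely as $\zeta_{l+1}^{\beta_{l+1}}$ times a monomial in $\psi_{l+1}/(d+1)$. Apply these two steps for $l=0,\dots,L$.

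Invertible linear substitutions and entrywise powers preserve algebraic independence, so each step is a linear bijection. In bounded degree, each step and its inverse have norm $\lesssim1$. ∎

Define the operators
$$E_{\alpha\beta\gamma}=x^\alpha Z_1^{\beta_1}\cdots Z_L^{\beta_L}G^\gamma .$$

**Lemma 4.6** (Normal form).

*(a) The operators $E_{\alpha\beta\gamma}$ with $|\alpha|+d\,o(\beta,\gamma)\le D$ and $o(\beta,\gamma)\le t$ form a basis of $\mathcal A^t$. The coordinates of $A\in\mathcal A$ have norm $\asymp\|A\|$.*

*(b) Let $c(A)$ be the vector of coordinates of $A$ with $\gamma=0$. Then $\|\rho(A)\|\asymp\|c(A)\|$.*

*(c) For $A\in\mathcal A^t$, the distances from $A$ to $\mathcal I$ and to $\mathcal I\cap\mathcal A^t$ are both $\asymp\|c(A)\|$. Hence the restriction of a residual map to $\mathcal A^t$ has kernel $\mathcal I\cap\mathcal A^t$, and its nonzero singular values are $\asymp1$.*

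*Proof.* (a) Write $o=o(\beta,\gamma)$. The operator $E_{\alpha\beta\gamma}$ has order $o$, symbol $x^\alpha\zeta^\beta\eta^\gamma$, weight at most $|\alpha|+do$ and norm $\lesssim1$. By Lemma 4.5 the symbols are linearly independent, so the operators are too.

The symbol of $A\in\mathcal A^t$ has the form $\sum_{|\alpha|\le D-dt}x^\alpha h_\alpha(\xi)$, with each $h_\alpha$ homogeneous of degree $t$. Expand each $h_\alpha$ by Lemma 4.5 and subtract the corresponding combination of the $E_{\alpha\beta\gamma}$. The coefficients used are $\lesssim\|A\|$. The remainder lies in $\mathcal A^{t-1}$ and has norm $\lesssim\|A\|$. The process ends after a bounded number of steps.

(b) If $\gamma\ne0$, then $\rho(E_{\alpha\beta\gamma})=0$ by Lemma 4.3. This gives $\|\rho(A)\|\lesssim\|c(A)\|$.

For the converse we pass through the layers in the opposite direction. Grade $\mathbb R[q]$ by giving the entries of $q_l$ grade $d^{L-l}$. Define
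$$\omega_L=q_L,\qquad\omega_l=K_lq_l+(d+1)(W_{l+1}^+)^\top\omega_{l+1}^{\circ d}\quad(l<L),$$
so that $\omega_l$ is homogeneous of grade $d^{L-l}$. Let operators act on $\mathbb R[q]$ through the identification of $a$ with $a(Q)u$.

We claim that $Z_l$ acts as multiplication by $\omega_l$, plus a map that raises the grade by less than $d^{L-l}$. This is clear for $l=L$. If it holds for all layers deeper than $l$, then by (2) the only part of $P_{l+1}$ that raises the grade by $d^{L-l}$ is multiplication by $-(d+1)\omega_{l+1}^{\circ d}$. The first formula in (2) then gives the claim for $l$. Consequently
$$\rho(E_{\alpha\beta0})=\omega_0^\alpha\,\omega_1^{\beta_1}\cdots\omega_L^{\beta_L}+\text{terms of lower grade}. \tag{5}$$

The leading products in (5) form a homogeneous basis of $\mathbb R[q]$, and in bounded grade the coordinates of a polynomial $a$ in this basis have norm $\lesssim\|a\|$. The proof is that of Lemma 4.5, run from $l=L$ down to $l=1$. First split each monomial in $\omega_l$ as $\omega_l^{\beta_l}$ times a monomial in $\omega_l^{\circ d}$. Then make the invertible linear substitution
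$$q_{l-1}=K_{l-1}^\top\omega_{l-1},\qquad\omega_l^{\circ d}=W_l^\top\omega_{l-1}/(d+1).$$

By (5), the top-grade part of $\rho(A)$ therefore determines the top-grade entries of $c(A)$, and these are $\lesssim\|\rho(A)\|$. Subtract their contribution and continue with the next grade. The number of grades is bounded, so $\|c(A)\|\lesssim\|\rho(A)\|$.

(c) By (b), $\mathcal I$ is the kernel of $c$. By (a), the distance from $A$ to $\mathcal I$ is therefore $\gtrsim\|c(A)\|$. Deleting the terms with $\gamma=0$ moves $A$ by $\lesssim\|c(A)\|$ and produces an element of $\mathcal I\cap\mathcal A^t$. ∎

### 4.3 The moment matrix

**Theorem 4.7.** *Let $\theta\in\mathcal B_{n,d,L,B}$. The map*
$$RA=\big(\mathbb E_{p_\theta}[A^*x^\kappa]\big)_{|\kappa|\le2d^{3L+2}}$$
*is a residual map. Each entry of its matrix is a known bounded multiple of a moment of $p_\theta$ of order at most $3d^{3L+2}$.*

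*Proof.* The statement about entries follows from the formula for $A^*$. The density $p=p_\theta$ is a multiple of $u$, and it decays faster than any exponential together with its derivatives. Integration by parts gives $(RA)_\kappa=\int x^\kappa Ap$. Thus $R$ vanishes on $\mathcal I$. Also $\|R\|\lesssim1$ by Lemma 2.2. This proves the upper bound in Definition 2.1.

For the lower bound, integrate (3) with $p$ in place of $u$:
$$\rho(A)_\alpha=\int\Pi_\alpha Ap=\int(\Pi_\alpha^*1)\,Ap .$$
By Lemma 4.2(b), the polynomial $\Pi_\alpha^*1$ has degree at most $2Md^{L+1}=2d^{3L+2}$ and norm $\lesssim1$. Hence $\|\rho(A)\|\lesssim\|RA\|$. Lemma 4.6(b) and (c) finish the proof. ∎

The lower bound uses only the differential equations and the normalization $\int p=1$. This is why no mixing or isoperimetric assumption is needed.

## 5 Efficiency of Operator Matching

We now recover a machine from an approximate residual map. In Sections 5.1 and 5.2, $R$ is a residual map of a machine of depth $L$. We are given $\hat R$ with $\|\hat R-R\|\le\delta$, where $\delta$ is small.

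### 5.1 Recovering the visible potential

Consider an annihilating operator of order $t$. We show that its commutator with $\partial_i-\partial_if_0$ has order at most $t-2$ modulo $\mathcal I$. For a wrong potential, some commutator keeps a term of order $t-1$.

**Lemma 5.1.** *If $A\in\mathcal I\cap\mathcal A^t$, then $[\partial_i-\partial_if_0,A]\in\mathcal I+\mathcal A^{t-2}$ for every $i$.*

*Proof.* Write $\mathsf d=[Y_{0,i},\,\cdot\,]$. This is a derivation, with $\mathsf dx_j=\mathbf 1[i=j]$ and $\mathsf dY_0=0$.

We claim that $\mathsf dY_l$ has order at most $d^l-2$; the same then holds for $\mathsf dZ_{l+1}$ and $\mathsf dG_l$. The claim is true for $l=0$. For $l\ge1$,
$$Y_l=-W_l^\top Z_{l-1}-\nabla f_l(Z_l).$$
Applying $\mathsf d$ to the first term gives order at most $0\le d-2$ if $l=1$, and at most $d^{l-2}-2$ otherwise. By the Leibniz rule and induction, the second term gives order at most $d\cdot d^{l-1}-2$. This proves the claim.

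By Lemma 4.6 it suffices to treat $A=x^\alpha E_{0\beta\gamma}$ with $\gamma\ne0$ and $o(\beta,\gamma)\le t$. Then
$$\mathsf dA=(\partial_ix^\alpha)E_{0\beta\gamma}+x^\alpha\,\mathsf dE_{0\beta\gamma}.$$
The first term lies in $\mathcal I$. The second has weight at most $D$, and it has order at most $t-2$ by the claim. ∎

For $h\in\mathbb R[\xi]$, let $\nu(h)$ be the norm of its coordinates with $\gamma=0$ in the basis of Lemma 4.5. This seminorm vanishes exactly on the ideal generated by the entries of $\eta$.

**Lemma 5.2.** *For every $v\in\mathbb R^n$, we have $\max_{l,j}\nu(\partial_v\eta_{l,j})\gtrsim\|v\|$, where $\partial_v=\langle v,\nabla_\xi\rangle$.*

*Proof.* By homogeneity assume $\|v\|=1$, and call the maximum $\tau$. By Lemma 4.5, any $h$ of bounded degree can be written as
$$h=h^\circ+\sum_{l,j}h_{l,j}\eta_{l,j},\qquad\|h^\circ\|\lesssim\nu(h),\quad\|h_{l,j}\|\lesssim\|h\|.$$
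Multiplying this identity by a polynomial $h'$ of bounded degree shows that $\nu(h'h)\lesssim\|h'\|\nu(h)$. Differentiating it then gives
$$\nu(\partial_vh)\lesssim\nu(h)+\tau\|h\|.$$
Start from $h=\eta_{l,j}$, for which $\nu(h)=0$, and apply this inequality $t=d^l$ times. The result $\partial_v^t\eta_{l,j}$ is the constant $t!\,\eta_{l,j}(v)$, and $\nu(1)=1$. So $|\eta_{l,j}(v)|\lesssim\tau$ for all $l,j$.

It remains to show that $\|\eta_l(v)\|\gtrsim1$ for some $l$. We have $\|\psi_0(v)\|=1$. Suppose $\|\psi_l(v)\|\gtrsim1$. Since $\psi_l=K_l\eta_l+W_{l+1}\zeta_{l+1}$, either $\|\eta_l(v)\|\gtrsim1$ or $\|\zeta_{l+1}(v)\|\gtrsim1$. In the second case $\|\psi_{l+1}(v)\|\gtrsim1$ by (4). At $l=L$ only the first case is possible. ∎

Let $\Lambda_t$ be the orthogonal projection of $\mathcal A$ onto $\mathcal I\cap\mathcal A^t$. Let $\Xi_t$ be the orthogonal projection of $\mathbb R^m$ onto $(R\mathcal A^{t-2})^\perp$. For a polynomial $f$ whose terms have degrees $2,\dots,d+1$, define the *operator matching loss*
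$$\mathcal L(f)=\sum_{t=1}^{d^L}\sum_{i=1}^n\sum_X\big\|\Xi_tR\,[\partial_i-\partial_if,\ \Lambda_tX]\big\|^2,$$
where $X$ runs over the standard monomial basis of $\mathcal A$. The commutators lie in $\mathcal A$ because $\partial_i-\partial_if$ has weight at most $d$. The loss is a convex quadratic in $f$.

**Lemma 5.3.** *Let $f^*$ be $f_0$ without its constant and linear terms. Then $\mathcal L(f^*)=0$ and $\mathcal L(f)\gtrsim\|f-f^*\|^2$. From $\hat R$ we can compute $f^*$ with error $\lesssim\delta$ in polynomial time.*

*Proof.* Constants do not affect commutators, so Lemma 5.1 gives $\mathcal L(f^*)=0$.

Let $f=f^*+g$. Fix $i$ and write $\nabla\partial_ig=\sum_\alpha x^\alpha v_\alpha$ with $v_\alpha\in\mathbb R^n$. Take $A=G_{l,j}$ and $t=d^l$, so that $A\in\mathcal I\cap\mathcal A^t$ and $\|A\|\lesssim1$. Cauchy–Schwarz and Lemma 5.1 give
$$\mathcal L(f)^{1/2}\gtrsim\big\|\Xi_tR[A,\partial_ig]\big\|=\min_{A'\in\mathcal A^{t-2}}\big\|R([A,\partial_ig]-A')\big\|.$$

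By Lemma 4.6, the right side is $\gtrsim$ the norm of the coordinates of $[A,\partial_ig]$ with $\gamma=0$ and order exactly $t-1$, since $A'$ cannot change these. They are read from the symbol of $[A,\partial_ig]$, which is $\sum_\alpha x^\alpha\partial_{v_\alpha}\eta_{l,j}$. Hence $\mathcal L(f)^{1/2}\gtrsim\nu(\partial_{v_\alpha}\eta_{l,j})$ for all $\alpha,l,j$. Lemma 5.2 gives $\mathcal L(f)^{1/2}\gtrsim\|v_\alpha\|$. This bounds every coefficient of the Hessian of $g$, and so every coefficient of $g$.

We have shown that $\mathcal L(f)=\|Hf-h\|^2$ for a matrix $H$ whose singular values are all $\gtrsim1$, with $Hf^*=h$. By Lemmas 2.3 and 4.6(c), we can compute every $\Lambda_t$ and $\Xi_t$ from $\hat R$ with error $\lesssim\delta$. This gives $\hat H$ and $\hat h$ with error $\lesssim\delta$. The least squares solution $\hat f$ satisfies $\hat f-f^*=\hat H^+(\hat h-\hat Hf^*)$, which has norm $\lesssim\delta$. ∎

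### 5.2 Removing a layer

At this stage we can find the range of $W_1$ but not $W_1$ itself. So we describe the next layer in affine coordinates, and undo the change of coordinates at the end.

Let $b=\nabla f_0(0)$. Given a matrix $U$ whose columns are an orthonormal basis of $\operatorname{range}(W_1)$, put
$$S=U^\top W_1,\qquad y=Sz_1+U^\top b,\qquad\tilde f_0(x)=f^*(x)+\langle(I-UU^\top)b,x\rangle .$$
Then $\|S\|,\|S^{-1}\|\lesssim1$, and
$$F=\tilde f_0(x)+\langle x,Uy\rangle+F'(y,z_2,\dots,z_L). \tag{6}$$
Here $F'$ is the energy of the truncated machine written in the variable $y$. If $L\ge1$, it is a machine of depth $L-1$. Indeed, the substitution composes $f_1$ with an affine map, replaces $W_2$ by $S^{-\top}W_2$, and adds a linear term to $f_2$.

**Lemma 5.4.** *From $\hat R$ we can compute in polynomial time the width $n_1$ and, for some choice of $U$, estimates of $U$ and $\tilde f_0$ with error $\lesssim\delta$. If $L\ge1$, we can also compute a residual map of $F'$ with error $\lesssim\delta$.*

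*Proof.* By Lemma 5.3 we know $Y^*=\nabla-\nabla f^*=Y_0+b$ with error $\lesssim\delta$. For $v\in\mathbb R^n$, the normal form of $\langle v,Y^*\rangle$ is
$$\langle v,Y^*\rangle=\langle W_1^\top v,Z_1\rangle+\langle K_0^\top v,G_0\rangle+\langle v,b\rangle. \tag{7}$$
Let $e$ be the image of the identity operator under $R$. By Lemma 4.6, $\|e\|\asymp1$, and the component of $R\langle v,Y^*\rangle$ orthogonal to $e$ has norm $\asymp\|W_1^\top v\|$. This component is a linear function of $v$.

Applying Lemma 2.3 to that function yields $n_1$ and the projection onto $\operatorname{range}(W_1)$, with error $\lesssim\delta$. Let $\hat U$ be an orthonormal basis of the estimated range. Projecting $\hat U$ onto the true range and taking the polar factor gives an orthonormal basis $U$ with $\|U-\hat U\|\lesssim\delta$.

Next put $b'_i=\langle RY_i^*,e\rangle/\|e\|^2$. For $v\perp\operatorname{range}(W_1)$, equation (7) gives $\langle v,b'\rangle=\langle v,b\rangle$. So $(I-UU^\top)b=(I-UU^\top)b'$, and we obtain $\tilde f_0$ with error $\lesssim\delta$.

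Now let $L\ge1$. Let $\mathcal A'$ be the space of operators in $y$ of weight at most $d^L$, which is the space attached to depth $L-1$. Since $W_1=US$, the homomorphism $\iota$ acts in the new coordinates by
$$y\mapsto U^\top Y^*,\qquad\nabla_y\mapsto-U^\top x .$$
It multiplies weights by at most $d$, so it maps $\mathcal A'$ into $\mathcal A$. Substituting our estimates of $U$ and $Y^*$ into each monomial gives $R'=R\circ\iota$ on $\mathcal A'$ with error $\lesssim\delta$.

It remains to check that $R'$ is a residual map. Let $\rho_1$ be the map of Lemma 4.4 for the truncated machine, in the variable $z_1$. Lemma 4.3 gives $\rho(\iota A)=\rho_1(A)$. Applying Lemma 4.6 to both machines,
$$\|R\iota A\|\asymp\|\rho_1(A)\|\asymp\min\{\|A-A'\|:A'\in\mathcal A',\ A'u_1=0\}.$$
The affine change between $z_1$ and $y$ preserves $\mathcal A'$ and distorts norms by a factor $\lesssim1$. So the same equivalence holds in the variable $y$. ∎

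### 5.3 Recovering the parameters

The hidden coordinates are determined by the top-degree terms of the potentials. We find them by simultaneous diagonalization (Leurgans et al., 1993), and include the proof because we need the error to be linear in $\delta$.

**Lemma 5.5.** *Let $h(y)=\sum_i\langle a_i,y\rangle^{d+1}$, where the $a_i$ are the rows of $S^{-1}$, the dimension is at most $n$, and $\|S\|,\|S^{-1}\|\lesssim1$. Given $h$ with small error $\delta$, a polynomial-time algorithm finds $S$ with error $\lesssim\delta$, up to the order and signs of its columns. It fails with probability at most $1/(200(L+1))$.*

*Proof.* Let $\Gamma$ be a matrix with independent standard Gaussian entries, and write $\bar a_i=a_i/\|a_i\|$. Contracting pairs of indices of the tensor $\sum_ia_i^{\otimes(d+1)}$ with $I$ or with $\Gamma$ gives
$$M_0=\sum_i\|a_i\|^{d-1}a_ia_i^\top,\qquad M_1=\sum_i\lambda_i\|a_i\|^{d-1}a_ia_i^\top,\qquad\lambda_i=\bar a_i^\top\Gamma\bar a_i .$$
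The eigenvalues of $M_0$ are $\asymp1$. The vectors $o_i=\|a_i\|^{(d-1)/2}M_0^{-1/2}a_i$ are orthonormal eigenvectors of $M_0^{-1/2}M_1M_0^{-1/2}$, with eigenvalues $\lambda_i$.

For $i\ne j$, the difference $\lambda_i-\lambda_j$ is Gaussian with variance $2(1-\langle\bar a_i,\bar a_j\rangle^2)\gtrsim1$. So, with the stated probability, all gaps are $\gtrsim1$ and $\|\Gamma\|\lesssim1$. We then know the symmetric matrix above with error $\lesssim\delta$. An eigenvector moves by at most a constant times the perturbation divided by its gap (Davis and Kahan, 1970). So we find each $\pm o_i$ with error $\lesssim\delta$.

The vector $s_i=M_0^{-1/2}o_i$ is orthogonal to $a_j$ for $j\ne i$, and $h(s_i)^{1/(d+1)}=|\langle a_i,s_i\rangle|\asymp1$. Dividing $\pm s_i$ by this number gives the $i$th column of $S$, up to sign. ∎

**Theorem 5.6** (Learning from moments). *Let $\theta\in\mathcal B_{n,d,L,B}$. Suppose we are given $n,d,L,B$ and all moments of $p_\theta$ of order at most $3d^{3L+2}$, each with error at most a small $\delta$. A randomized polynomial-time algorithm outputs, with probability at least $0.995$, the hidden widths and parameters $\hat\theta$ such that*
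$$\operatorname{dist}(\hat\theta,\theta)\lesssim\delta,\qquad\operatorname{TV}(p_{\hat\theta},p_\theta)\lesssim\delta .$$

*Proof.* Theorem 4.7 gives a residual map with error $\lesssim\delta$. Apply Lemma 5.4 a total of $L+1$ times. Since $L$ is fixed, all exponents remain bounded in terms of $d$ and $L$. By (6), we obtain the widths and, with error $\lesssim\delta$, every term of a representation
$$F=\sum_{l=0}^L\tilde f_l(y_l)+\sum_{l=1}^L\langle y_{l-1},U_ly_l\rangle,\qquad y_0=x,\quad y_l=S_lz_l+c_l .$$
The matrices $S_l$ and vectors $c_l$ are unknown, but $\|S_l\|,\|S_l^{-1}\|,\|c_l\|\lesssim1$.

For $l\ge1$, the part of $\tilde f_l$ of degree $d+1$ is $-\sum_i(S_l^{-1}y_l)_i^{d+1}$. So Lemma 5.5 recovers every $S_l$ up to a signed permutation of its columns, with total failure probability at most $0.005$. Substituting these matrices gives $F$ with error $\lesssim\delta$, up to signed permutations and a translation of the hidden units.

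To undo the translation, note that replacing $z$ by $z-s$ in a centered energy gives $z_{l,i}^d$ the coefficient $(d+1)s_{l,i}$. We read off $s$ from these coefficients and translate back. Finally, we reset the terms of degree $d+1$ and the hidden terms $z_{l,i}^d$ to their known values. All these substitutions have bounded degree and coefficients $\lesssim1$, so $\operatorname{dist}(\hat\theta,\theta)\lesssim\delta$.

After aligning the hidden units, Lemma 2.2 bounds the total variation distance between the joint laws, and hence between the visible marginals.

The algorithm consists of polynomial arithmetic in bounded degree, least squares, and spectral decompositions of matrices of polynomial size. Its thresholds have the form $(nB)^{-C}$. All steps have error amplification $\lesssim1$, so it suffices to perform each to accuracy $\delta$. ∎

We can now prove the formal versions of Theorems 1.2 and 1.3.

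**Theorem 5.7.** *For every odd $d\ge3$ and every $L$ there are a constant $C$ and a $\operatorname{poly}(n,B,N)$-time algorithm with the following property. Let $\theta\in\mathcal B_{n,d,L,B}$. Given $B$ and $N\ge(nB)^C$ independent samples from $p_\theta$, the algorithm outputs $\hat\theta$ such that, with probability at least $0.99$,*
$$\operatorname{dist}(\hat\theta,\theta)^2+\operatorname{TV}(p_{\hat\theta},p_\theta)^2\le(nB)^C/N .$$

*Proof.* By Lemma 2.2, the expected total squared error of the empirical moments of order at most $3d^{3L+2}$ is $\lesssim1/N$. By Markov's inequality, with probability at least $0.995$ they all have error at most some $\delta\lesssim N^{-1/2}$. This $\delta$ is small when $C$ is large. Apply Theorem 5.6. ∎

**Corollary 5.8.** *For $\theta,\theta'\in\mathcal B_{n,d,L,B}$, we have $\min\{1,\operatorname{dist}(\theta,\theta')\}\lesssim\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}$.*

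*Proof.* Call the right side $\varepsilon$. If $\varepsilon$ is not small, there is nothing to prove. Otherwise, Cauchy–Schwarz and Lemma 2.2 show that the moments of bounded order of the two laws differ by $\lesssim\varepsilon$. The exact moments of $p_\theta$ are then a valid input to Theorem 5.6 for both $\theta$ and $\theta'$. With positive probability the output is within distance $\lesssim\varepsilon$ of both. The triangle inequality finishes the proof. ∎

## 6 Conclusion

We have shown that continuous Boltzmann machines of bounded depth with well-conditioned weight matrices can be learned in polynomial time, although even their scores are NP-hard to evaluate. The feature of score matching that survives hidden variables is that it fits a linear differential equation. The order of the equations grows with the depth, but not with the number of hidden units.

Three questions remain open. The first is the right dependence on depth: the exponent must grow at least linearly in $L$, while our moment order grows exponentially. The second is what can be learned when a hidden layer is wider than the one before it. The third is whether a rank condition gives a similar result for binary units, where derivatives are not available.

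## A Technical Details for Section 3

**Lemma A.1.** *In the proof of Theorem 3.1, let $s_1^*$ be the common first coordinate of the minimizers of $h$ on $\{\pm1\}^n$. For a sufficiently large $r=\operatorname{poly}(n)$, we have $s_1^*\mu_1\ge r/2$.*

*Proof.* Consider the product law proportional to $\exp(-\sum_i(y_i^2-r^2)^2)$, with $r\ge1$. Write $y_i=s_i(r+\tau_i/r)$ with $s_i=\operatorname{sign}y_i$. The signs are uniform and independent of $\tau$. The $\tau_i$ are independent, with density proportional to $\exp(-t^2(2+t/r^2)^2)$ on $t\ge-r^2$. This function is at most $e^{-t^2}$, and it is at least $e^{-9}$ on $[0,1]$. So $\mathbb Ee^{\tau_i^2/2}\le C_0$ for an absolute constant $C_0$.

The polynomial $h$ is quadratic with polynomially bounded coefficients. So for some $\kappa=\operatorname{poly}(n)$, both $|h(y/r)-h(s)|$ and $|y_1/r-s_1|$ are at most
$$\epsilon:=\kappa(1+\|\tau\|^2)/r^2 .$$
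For $r^2\ge4\kappa$, Jensen's inequality gives $\mathbb Ee^{2\epsilon}\le e^{2\kappa/r^2}C_0^{4n\kappa/r^2}$. This is at most $1.1$ for a large $r=\operatorname{poly}(n)$. Hence, conditionally on any $s$, the expectations of $e^{-h(y/r)}$ and of $s_1(y_1/r)e^{-h(y/r)}$ both lie between $0.9e^{-h(s)}$ and $1.1e^{-h(s)}$.

Since $H$ is integer valued on $\{0,1\}^n$, the sum of $e^{-h(s)}$ over non-minimizers is at most $2^ne^{-n-5}\le0.01$ times the sum over minimizers. Therefore
$$\frac{s_1^*\mu_1}{r}\ge\frac{0.9-0.011}{1.1\cdot1.01}>\frac12 .\qquad∎$$

## B Moment bounds

*Proof of Lemma 2.2.* Let $n'$ be the number of variables and $s=\sum_iz_i^{d+1}$. A monomial of degree at most $d$ is bounded in absolute value by $1+s^{d/(d+1)}$. So for some $\kappa\lesssim1$,
$$\langle z,\nabla F\rangle\le-(d+1)s+\kappa\big(1+s^{d/(d+1)}\big)\le-s+\kappa+\kappa^{d+1}.$$
The divergence of the vector field $z\,s^ke^F$ integrates to zero. This says $\mathbb E[s^k(n'+k(d+1)+\langle z,\nabla F\rangle)]=0$, and so
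$$\mathbb Es^{k+1}\le\big(n'+k(d+1)+\kappa+\kappa^{d+1}\big)\,\mathbb Es^k .$$
Thus $\mathbb Es^k\lesssim1$ for bounded $k$, which bounds all moments of bounded order.

For the second claim, put $h=g'-g$, and let $\pi_t$ be the law proportional to $e^{F+th}$. The moment bound applies uniformly for $t\in[0,1]$. Hence
$$\mathrm{KL}(\pi_0\|\pi_1)+\mathrm{KL}(\pi_1\|\pi_0)=\mathbb E_{\pi_1}h-\mathbb E_{\pi_0}h=\int_0^1\operatorname{Var}_{\pi_t}(h)\,dt\lesssim\|h\|^2 .$$
Pinsker's inequality completes the proof. ∎

## C Dependence on the depth

**Proposition C.1.** *There is a constant $c=c(d)$ such that, for all $B\ge c$ and all $L$, the family $\mathcal B_{1,d,L,B}$ contains $\theta,\theta'$ with*
$$\operatorname{dist}(\theta,\theta')\ge1,\qquad\operatorname{TV}(p_\theta,p_{\theta'})\le c\,(c/B)^L .$$
*Hence estimating the parameters to error less than $1/2$ with probability $0.99$ requires $\Omega_d((B/c)^L)$ samples.*

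*Proof.* Take one unit per layer, with $W_l=1/B$ for all $l$ and $g_l=0$ for $l<L$. Let $g_L=0$ in $\theta$ and $g_L(y)=y^2$ in $\theta'$. The distance is at least $1$.

Let $v_l$ and $v_l'$ be the visible functions of layers $l,\dots,L$ in the two models, normalized to be probability densities. They are even. For $l<L$,
$$v_l(z)\propto e^{-z^{d+1}}m_l(z),\qquad m_l(z)=\int e^{zy/B}v_{l+1}(y)\,dy\ge1,$$
and likewise for $v_l'$ and $m_l'$. Put
$$M_l=\int e^{z^2}(v_l+v_l')\,dz,\qquad\Delta_l=\int e^{z^2}|v_l-v_l'|\,dz .$$
The inequality $|e^{zy/B}-1|\le e^{z^2+y^2}/B$ gives
$$m_l,\,m_l'\le1+e^{z^2}M_{l+1}/B,\qquad|m_l-m_l'|\le e^{z^2}\Delta_{l+1}/B .$$

Both normalizing constants are at least $\int e^{-z^{d+1}}dz$. Therefore
$$M_l\le O_d(1+M_{l+1}/B),\qquad\Delta_l\le O_d\big((1+M_l)\Delta_{l+1}/B\big).$$
For $B$ large in terms of $d$, the first recursion gives $M_l=O_d(1)$ for all $l$. The second then gives $\Delta_0\le c(c/B)^L$. The sample bound follows because total variation distance is subadditive over independent samples. ∎
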